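\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\OCP}{\mc{OCP}_T(x_0)}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Turnpikes in District Heating Networks:\\
A Counterexample and a Short Proof\\ of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal operation of district heating networks (DHNs) leads to singular
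optimal control problems with time-varying data. Rose, Gernandt,
Faulwasser, and Schiffer state that an interior turnpike of such a problem
is exact under strict dissipativity, exponential reachability, and
regularity of the optimality pencil. We show with a two-vertex network that
this statement is false, so it cannot be proved at full strength. We then
give a short, elementary proof of a corrected theorem: if, in addition, the
determinant of the pencil is constant and the turnpike input keeps a fixed
distance from its bounds, the singular arc is an exact turnpike. Neither
addition can be omitted. Conversely, for a regular pencil, a singular arc
that keeps such a distance and starts in the interior of the set of initial
states can be an exact turnpike only if the determinant is constant.
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
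%----------------------------------------------------------------------
\IEEEPARstart{D}{istrict} heating networks (DHNs) face prices and demands
that change over the day, so their best mode of operation is usually a
trajectory rather than a steady state. For predictive control, it is useful
to know whether finite-horizon optimal solutions follow this trajectory. If
they stay near it except for a time that is bounded independently of the
horizon, it is called a turnpike. If they coincide with it except for such
a time, the turnpike is exact. A survey is given in \cite{FG}.

For stationary optimal control problems (OCPs), strict dissipativity and
reachability yield a turnpike \cite{FKJB}. In \cite{FB}, turnpikes of
singular OCPs are shown to be exact when the only singular arc is a steady
state. Singularity alone does not have this effect. In \cite{FLT},
exponential modes are seen to persist in unconstrained linear-quadratic
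problems without input weight, and in \cite{Schaller} the turnpike of a
singular OCP is a subspace.

The time-varying case is taken up in \cite{Rose}. Its main result,
\cite[Thm.~2]{Rose}, asserts exactness under strict dissipativity,
reachability, and regularity of the pencil $sD-M$ of the
differential-algebraic equation (DAE) that governs singular arcs. The proof
needs this DAE to have only one solution, and infers this from regularity
\cite[Cor.~1]{Rose}. However, regularity gives one solution \emph{for each
consistent initial value}. The solutions form an affine space of dimension
$\deg\det(sD-M)$, and an optimal trajectory may follow one of them that
never meets the turnpike. As a result, \emph{the theorem is false as
stated}. What we prove is a corrected version.

This paper makes three contributions. First, we give a short proof of
exactness under the hypotheses of \cite{Rose} and two more: $\det(sD-M)$ is
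constant, and the turnpike input keeps a fixed distance from its bounds
(Theorem~\ref{thm:main}). Both are used implicitly in the proof in
\cite{Rose}. Our argument needs no canonical form, no local analysis around
the turnpike, and no case distinction between input components. Without the
first addition, it still gives exactness modulo a fixed subspace. Second,
we show that the determinant of a regular pencil must be constant if an
exact turnpike is a singular arc that keeps such a distance and starts in
the interior of the set of initial states (Proposition~\ref{prop:converse}).
Third, we give explicit networks that refute \cite[Thm.~2]{Rose} and show
that neither addition suffices alone (Section~\ref{sec:examples}).

Several ingredients are borrowed. The estimate in Step~1 of our main proof
is that of \cite[Thm.~2]{FKJB}. Deriving exactness from uniqueness of the
singular arc is the idea of \cite{FB}. As we recall it, that work also
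links this uniqueness to nilpotency of the DAE for stationary
linear-quadratic problems, and we claim no novelty for that condition. The
time-varying formulation and the use of the closed-form singular arc are
from \cite{Rose}, and the subspace $\mc{W}^*$ below goes back to Wong
\cite{Wong}.

\subsubsection*{Notation}
We write $\mu$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm,
$\one$ for the vector of ones, and $(\cdot)^{\mathsf H}$ for the conjugate
transpose. The class $\mc{K}$ consists of the continuous, strictly
increasing functions $\alpha:\R_{\ge0}\to\R_{\ge0}$ with $\alpha(0)=0$.
States and costates are locally absolutely continuous, and differential
equations hold almost everywhere (a.e.).

%----------------------------------------------------------------------
\section{Preliminaries and Problem Statement}
%----------------------------------------------------------------------
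\subsection{The optimal control problem}
In the DHN model of \cite{Rose}, the temperatures $x(\tau)\in\R^n$, the
injected heat flows $u(\tau)\in\R^m$, and the consumer heat flows $d(\tau)$
obey
\begin{equation}\label{eq:sys}
  \dot x=Ax+Bu+Ed .
\end{equation}
Here $A=-A_L-\diag(\kappa)$, where $A_L$ is the flow Laplacian of the
network and $\kappa$ collects positive heat loss coefficients. The columns
of $B$ and $E$ are distinct unit vectors marking producers and consumers.
In particular, $B$ is injective and $A$ is Hurwitz (Lemma~\ref{lem:basic}
in the Appendix).

Let $\mc{U}\subset\R^m_{\ge0}$ be a compact box and let
$\mc{X}_0\subset\R^n$ be compact and nonempty. A pair $z=(x,u)$ is
\emph{admissible} if it solves \eqref{eq:sys} and $u$ is measurable with
values in $\mc{U}$. With $Q=Q^\top\in\R^{n\times n}$ and
$S\in\R^{m\times n}$, the stage cost is
\[
  \ell(\tau,z)=\tfrac12x^\top Qx+u^\top Sx+x^\top r(\tau)+u^\top p(\tau).
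\]
For $T>0$ and $x_0\in\mc{X}_0$, the problem $\OCP$ is to minimize
$\int_0^T\ell(\tau,z(\tau))\,\dd\tau$ over admissible pairs with
$x(0)=x_0$. Optimal pairs are denoted by $z_T^\star=(x_T^\star,u_T^\star)$.

\begin{assumption}\label{ass:data}
The functions $d,r,p$ are bounded on $[0,\infty)$ and sufficiently smooth
($2n+m$ continuous derivatives are enough).
\end{assumption}

\subsection{Singular arcs}
By the Pontryagin maximum principle for a free terminal state \cite{LM},
each optimal pair has a costate $\lambda$ such that, a.e.\ on $[0,T]$,
\begin{subequations}\label{eq:pmp}
\begin{align}
  \dot\lambda&=-Qx_T^\star-A^\top\lambda-S^\top u_T^\star-r,
     \quad\lambda(T)=0,\label{eq:adj}\\
  u_T^\star&\in\operatorname*{argmin}_{u\in\mc{U}}u^\top\sigma,
     \quad\sigma:=Sx_T^\star+B^\top\lambda+p.\label{eq:min}
\end{align}
\end{subequations}
Hence, a.e.\ on the set where the switching function $\sigma$ vanishes, the
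triple $\xi_T^\star=(x_T^\star,\lambda,u_T^\star)$ satisfies
\begin{equation}\label{eq:dae}
  \tfrac{\dd}{\dd\tau}(D\xi)=M\xi+f,
\end{equation}
where $f=(Ed,-r,p)$ and
\[
  D=\begin{bmatrix}I&0&0\\0&I&0\\0&0&0\end{bmatrix},\quad
  M=\begin{bmatrix}A&0&B\\-Q&-A^\top&-S^\top\\S&B^\top&0\end{bmatrix}.
\]

\begin{defi}[Singular arc]
A pair $(\hat x,\hat u)$ is a \emph{singular arc} if
$(\hat x,\hat\lambda,\hat u)$ solves \eqref{eq:dae} on $[0,\infty)$ for
some $\hat\lambda$.
\end{defi}

\begin{assumption}\label{ass:reg}
The pencil $sD-M$ is regular, i.e., the polynomial $\chi(s):=\det(sD-M)$
does not vanish identically.
\end{assumption}

The subspaces $\mc{W}\subset\R^{2n+m}$ with $M\mc{W}\subset D\mc{W}$ are
closed under sums. We denote the largest one by $\mc{W}^*$.

The following standard facts serve only to interpret the results. Under
Assumptions~\ref{ass:data} and~\ref{ass:reg}, the Weierstra\ss{} form splits
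\eqref{eq:dae} into an ordinary differential equation on $\mc{W}^*$ and a
nilpotent part with exactly one solution, and $\dim\mc{W}^*=\deg\chi$
\cite{Wong,KM}. Thus \eqref{eq:dae} is solvable, and its solution is unique
precisely when $\chi$ is constant.

\subsection{Dissipativity and exact turnpikes}
Fix an admissible pair $\bar z=(\bar x,\bar u)$ on $[0,\infty)$ with
$\bar u(\tau)\in\intr\mc{U}$, and put
$\ell_{\bar z}(\tau,z)=\ell(\tau,z)-\ell(\tau,\bar z(\tau))$.

\begin{assumption}\label{ass:diss}
(i) There are $\alpha\in\mc{K}$ and a storage function $\mc{S}\ge0$, with
$\mc{S}(0,\cdot)$ bounded on $\mc{X}_0$, such that for all $T>0$ and
$x_0\in\mc{X}_0$ every optimal pair satisfies
\begin{multline}\label{eq:sdi}
  \mc{S}(T,x_T^\star(T))-\mc{S}(0,x_0)\\
  \le\int_0^T\big[\ell_{\bar z}(\tau,z_T^\star)
      -\alpha(\|z_T^\star-\bar z\|)\big]\dd\tau .
\end{multline}
(ii) There are $c_1,c_2>0$ such that from each $x_0\in\mc{X}_0$ starts an
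admissible pair $z_\infty$ with
$\|z_\infty(\tau)-\bar z(\tau)\|\le c_1e^{-c_2\tau}$ for all $\tau\ge0$.
\end{assumption}

\begin{defi}[Exact turnpike]\label{def:exact}
A trajectory $\tilde z$ is an \emph{exact turnpike} of $\OCP$ if there is
$\nu<\infty$ such that
\[
  \mu\{\tau\in[0,T]:z_T^\star(\tau)\ne\tilde z(\tau)\}\le\nu
\]
for all $T>0$, all $x_0\in\mc{X}_0$, and all optimal pairs.
\end{defi}

Since the measure is at most $T$, it makes no difference to require this
only for large $T$. The claim of \cite[Thm.~2]{Rose} is that
Assumptions~\ref{ass:data}--\ref{ass:diss} make $\bar z$ an exact
turnpike.\footnote{Two conventions need comment. The bound on
$\mc{S}(0,\cdot)$ is not written in \cite{Rose}, but bounded storage is a
hypothesis of \cite[Thm.~2]{FKJB}, whose proof is invoked there. Without
it, our proof of Theorem~\ref{thm:main} gives a bound $\nu$ that depends on
$x_0$ but not on $T$. Also, \cite{Rose} places infinite-horizon pairs in
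$W^{1,1}\times L^1$. We read this locally, so that periodic operation is
allowed. Example~\ref{ex:counter} refutes the claim under either reading.}
Example~\ref{ex:counter} shows that they do not. For the corrected theorem,
we need the interiority of $\bar u$ to be uniform in time.

\begin{assumption}\label{ass:margin}
There is $\rho>0$ such that, for all $\tau\ge0$, the closed ball of radius
$\rho$ around $\bar u(\tau)$ lies in $\mc{U}$.
\end{assumption}

This is automatic if $\bar u$ is continuous and periodic. The proof in
\cite{Rose} takes the corresponding distance as a minimum over $[0,T]$, so
its final bound may depend on $T$ without such an assumption.

%----------------------------------------------------------------------
\section{Main Results}
%----------------------------------------------------------------------
The set of times at which an optimal solution is singular need not be an
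interval. The following classical observation lets us differentiate on it
nevertheless.

\begin{lemma}\label{lem:level}
Let $g:[0,T]\to\R^k$ be absolutely continuous and let $\mc{Y}\subset\R^k$
be a subspace. Then $\dot g(\tau)\in\mc{Y}$ for almost every $\tau$ with
$g(\tau)\in\mc{Y}$.
\end{lemma}
\begin{proof}
The set $g^{-1}(\mc{Y})$ has at most countably many isolated points. At any
of its other points, the derivative, if it exists, is a limit of difference
quotients that lie in $\mc{Y}$.
\end{proof}

\subsection{A short proof of exactness}

\begin{theorem}[Corrected exactness theorem]\label{thm:main}
Let Assumptions~\ref{ass:data}--\ref{ass:margin} hold.
\begin{enumerate}
\item[(a)] There is $\nu<\infty$ such that, for every solution $\hat\xi$ of
\eqref{eq:dae} on $[0,\infty)$, all $T>0$, all $x_0\in\mc{X}_0$, and all
optimal triples,
\[
  \mu\{\tau\in[0,T]:\xi_T^\star(\tau)-\hat\xi(\tau)\notin\mc{W}^*\}\le\nu .
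\]
\item[(b)] If $\chi$ is constant, then $\mc{W}^*=\{0\}$, and the singular
arc $\hat z=(\hat x,\hat u)$ given by
\begin{equation}\label{eq:closed}
  \hat\xi=-\sum_{k=0}^{2n+m-1}(M^{-1}D)^kM^{-1}f^{(k)}
\end{equation}
is an exact turnpike of $\OCP$. So is $\bar z$, provided it is a singular
arc.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1: \emph{The constraints are active for a bounded time.} Let
$\mc{I}=\{\tau\in[0,T]:u_T^\star(\tau)\in\intr\mc{U}\}$. Outside $\mc{I}$
we have $\|z_T^\star-\bar z\|\ge\rho$. Using \eqref{eq:sdi} with
$\mc{S}\ge0$, then optimality, and then the Lipschitz constant $L$ of
Lemma~\ref{lem:basic}, we obtain
\begin{align*}
  \alpha(\rho)\,\mu([0,T]\setminus\mc{I})
  &\le\mc{S}(0,x_0)+\int_0^T\ell_{\bar z}(\tau,z_T^\star)\,\dd\tau\\
  &\le\mc{S}(0,x_0)+\int_0^T\ell_{\bar z}(\tau,z_\infty)\,\dd\tau\\
  &\le\mc{S}(0,x_0)+Lc_1/c_2 .
\end{align*}
Thus $\mu([0,T]\setminus\mc{I})\le\nu$ with $\nu$ independent of $T$ and
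$x_0$.

Step 2: \emph{On $\mc{I}$, the deviation lies in $\mc{W}^*$.} A linear
function with an interior minimizer is zero, so \eqref{eq:min} gives
$\sigma=0$ a.e.\ on $\mc{I}$. Put $\eta=\xi_T^\star-\hat\xi$. Then $D\eta$
is absolutely continuous and
\[
  \tfrac{\dd}{\dd\tau}(D\eta)=M\eta\quad\text{a.e.\ on }\mc{I}.
\]
Let $\mc{W}$ be a subspace of least dimension that contains $\eta(\tau)$
for almost every $\tau\in\mc{I}$. Lemma~\ref{lem:level}, with $g=D\eta$ and
$\mc{Y}=D\mc{W}$, shows that $M\eta\in D\mc{W}$ a.e.\ on $\mc{I}$. By
minimality, the subspace $\{w\in\mc{W}:Mw\in D\mc{W}\}$ is all of $\mc{W}$.
Hence $\mc{W}\subset\mc{W}^*$, which proves (a).

Step 3: \emph{Constant determinant.} If $\chi$ is a nonzero constant, then
$M$ is invertible and $N=M^{-1}D$ satisfies
$\det(I-sN)=\chi(s)/\chi(0)=1$. So $N$ has no nonzero eigenvalue, and
$N^{2n+m}=0$. Iterating $\mc{W}^*\subset N\mc{W}^*$ gives
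$\mc{W}^*=\{0\}$. The function \eqref{eq:closed} satisfies
$N\tfrac{\dd}{\dd\tau}\hat\xi=\hat\xi+M^{-1}f$, which is \eqref{eq:dae}. Now
(b) follows by applying (a) to this solution and, if $\bar z$ is a singular
arc, to the solution belonging to $\bar z$.
\end{proof}

In \cite{Rose}, $\bar z$ is identified with the singular arc.
Example~\ref{ex:exact} shows that this does not follow from
Assumptions~\ref{ass:data}--\ref{ass:margin}, which is why (b) is stated
for $\hat z$.

\begin{remark}[Admissibility]
In (b), $\hat u$ can leave $\mc{U}$ only on a set of measure at most $\nu$.
If the turnpike is required to be admissible at all times, it can be
modified as follows. Fix $x_0$ and extend the optimal inputs to
$[0,\infty)$ by a constant in $\mc{U}$. Along some sequence $T\to\infty$
they converge weakly$^*$ in $L^\infty$, and the states converge pointwise,
to an admissible pair $\tilde z$. Fatou's lemma gives
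$\mu\{\tilde x\ne\hat x\}\le\nu$. By Lemma~\ref{lem:level} with
$\mc{Y}=\{0\}$ and injectivity of $B$, we have $\tilde u=\hat u$ a.e.\ on
$\{\tilde x=\hat x\}$. So $\tilde z$ is an admissible exact turnpike with
bound $2\nu$.
\end{remark}

\subsection{A converse result}
This subsection is not needed for Theorem~\ref{thm:main}. It shows that the
condition on $\chi$ is sharp. Let $G(s)=(sI-A)^{-1}B$ and
\[
  \Phi(s)=G(-s)^\top QG(s)+SG(s)+G(-s)^\top S^\top .
\]
Taking a Schur complement in $sD-M$ gives
\begin{equation}\label{eq:chi}
  \chi(s)=\det(sI-A)\det(sI+A^\top)\det(-\Phi(s)).
\end{equation}
Since $\Phi(-s)=\Phi(s)^\top$, the polynomial $\chi$ is even.

\begin{proposition}[Exact turnpike $\Rightarrow$ constant determinant]
\label{prop:converse}
Let Assumptions~\ref{ass:data}, \ref{ass:reg}, and~\ref{ass:margin} hold,
and let $\bar z$ be a singular arc with $\bar x(0)\in\intr\mc{X}_0$. If
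$\bar z$ is an exact turnpike of $\OCP$, then $\chi$ is constant.
\end{proposition}

\begin{proof}
Let $\bar\xi=(\bar x,\bar\lambda,\bar u)$ solve \eqref{eq:dae}, and let
$\nu$ be as in Definition~\ref{def:exact}. For admissible $z$ write
$(y,v)=z-\bar z$, so that $\dot y=Ay+Bv$.

Step 1: \emph{Controllability and convexity.} If $(A,B)$ were not
controllable, $A$ would have a left eigenvector $w^{\mathsf H}$ with
$w^{\mathsf H}B=0$. For $x_0\in\mc{X}_0$ with $w^{\mathsf H}y(0)\ne0$, the
function $w^{\mathsf H}y$ would never vanish, contrary to exactness. So
$(A,B)$ is controllable, and $-A^\top-KB^\top$ is Hurwitz for some $K$. By
\eqref{eq:dae} and Lemma~\ref{lem:basic}, both
$\tfrac{\dd}{\dd\tau}\bar\lambda+A^\top\bar\lambda$ and
$B^\top\bar\lambda$ are bounded. Hence $\bar\lambda$ is bounded.

Expanding the cost and using \eqref{eq:dae} gives
\begin{equation}\label{eq:rot}
  \ell_{\bar z}(\tau,z)=\tfrac12y^\top Qy+v^\top Sy
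     -\tfrac{\dd}{\dd\tau}(\bar\lambda^\top y).
\end{equation}
By exactness and Lemma~\ref{lem:basic}, $\int_0^T\ell_{\bar z}\,\dd\tau$ is
bounded below uniformly in $T$ along optimal pairs. The same bound then
holds along all admissible pairs starting in $\mc{X}_0$. For real
$\omega\ne0$ and small $c\in\C^m$, the choice
$(y,v)=\re\big(e^{\ii\omega\tau}(G(\ii\omega)c,c)\big)$ gives such a pair,
and the long-time average of \eqref{eq:rot} along it is
$\frac14c^{\mathsf H}\Phi(\ii\omega)c$. Therefore
$\Phi(\ii\omega)\succeq0$, and by continuity this includes $\omega=0$.
Lemma~\ref{lem:kyp} provides $P=P^\top$ with
\[
  S+B^\top P=0,\qquad R:=Q+A^\top P+PA\succeq0 .
\]
For an optimal triple, $\pi:=\lambda-\bar\lambda-Py$ thus satisfies
\begin{equation}\label{eq:pi}
  \dot y=Ay+Bv,\quad\dot\pi=-A^\top\pi-Ry,\quad B^\top\pi=\sigma .
\end{equation}

Step 2: \emph{A second singular arc.} Suppose that $\chi$ is not constant.
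Being even, it has a root $s$ with $\re s\le0$. Let
$0\ne(\zeta_x,\zeta_\lambda,\zeta_u)\in\ker(sD-M)$. If $\zeta_x=0$, then
$B\zeta_u=0$ gives $\zeta_u=0$. In that case
$(sI+A^\top)\zeta_\lambda=0$ and $B^\top\zeta_\lambda=0$, so
$\zeta_\lambda=0$ by controllability. Hence $\zeta_x\ne0$. The functions
\[
  (y_\circ,\pi_\circ,v_\circ)
  =\re\big(e^{s\tau}(\zeta_x,\zeta_\lambda-P\zeta_x,\zeta_u)\big)
\]
are bounded on $[0,\infty)$ and solve \eqref{eq:pi} with $\sigma=0$. We
multiply the kernel vector by a complex number so that $y_\circ(0)\ne0$,
$x_0:=\bar x(0)+y_\circ(0)\in\mc{X}_0$, and $\|v_\circ\|\le\rho/2$.

We claim that $\pi_\circ(\tau)\to0$ as $\tau\to\infty$. This is clear if
$\re s<0$. If $\re s=0$, then $\pi_\circ^\top y_\circ$ is periodic with
derivative $-y_\circ^\top Ry_\circ\le0$, which forces $Ry_\circ=0$. Then
$\pi_\circ$ is a bounded solution of $\dot\pi_\circ=-A^\top\pi_\circ$, and
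it is zero because $A$ is Hurwitz.

Step 3: \emph{The switching function tends to zero.} For each $T$, take an
optimal triple starting at this $x_0$. Assumption~\ref{ass:margin} and
\eqref{eq:min} give $v^\top\sigma\le-\rho\|\sigma\|$. The function
$h=(\pi-\pi_\circ)^\top(y-y_\circ)$ has $h(0)=0$ and, by \eqref{eq:pi},
\begin{align}
  \dot h&=-(y-y_\circ)^\top R(y-y_\circ)+(v-v_\circ)^\top\sigma\nonumber\\
        &\le-\tfrac\rho2\|\sigma\|.\label{eq:h}
\end{align}
The function $y$ is bounded and vanishes outside a set of measure at most
$\nu$, so its $L^1(0,T)$ norm is bounded uniformly in $T$. The same holds
for $\pi$, because $\pi(T)=-\bar\lambda(T)-Py(T)$ is bounded and the
equation for $\pi$ is exponentially stable in backward time. Hence there
are $t_T\in[T/2,T]$ with $\pi(t_T)\to0$ as $T\to\infty$. Then
$h(t_T)\to0$, and \eqref{eq:h} yields
$\int_0^{T/2}\|\sigma\|\,\dd\tau\to0$.

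Step 4: \emph{Contradiction.} On $J=[0,\nu+1]$, the functions $y$ are
uniformly bounded and uniformly Lipschitz. Along a sequence $T\to\infty$,
they therefore converge uniformly to some $\tilde y$ with
$\tilde y(0)=y_\circ(0)\ne0$. By \eqref{eq:sys} and \eqref{eq:pmp},
\[
  \big(D\tfrac{\dd}{\dd\tau}-M\big)(\xi_T^\star-\bar\xi)=-(0,0,\sigma).
\]
We apply the adjugate of $sD-M$, with $\frac{\dd}{\dd\tau}$ in place of
$s$, and pass to the limit in the sense of distributions on $(0,\nu+1)$. By
Step~3, this gives $\chi(\frac{\dd}{\dd\tau})\tilde y=0$. So $\tilde y$ is
a nonzero exponential polynomial and has finitely many zeros in $J$.
Fatou's lemma now gives
\[
  \nu+1=\mu\{\tau\in J:\tilde y\ne0\}
  \le\liminf\mu\{\tau\in J:y\ne0\}\le\nu,
\]
a contradiction.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} combine as
follows.

\begin{corollary}[Characterization of exactness]\label{cor:iff}
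Let Assumptions~\ref{ass:data}--\ref{ass:margin} hold, and let $\bar z$ be
a singular arc with $\bar x(0)\in\intr\mc{X}_0$. Then $\bar z$ is an exact
turnpike of $\OCP$ if and only if $\det(sD-M)$ is constant.
\end{corollary}

\begin{remark}
The condition is restrictive. Consider $S=B^\top$ and $Q\succ0$, the type
of weights used in \cite[Sec.~IV]{Rose}. Then
$\Phi(s)=G(-s)^\top(Q-A-A^\top)G(s)$, where the middle factor is positive
definite by Lemma~\ref{lem:basic}. Since $sG(s)\to B$ as $s\to\infty$,
\eqref{eq:chi} gives $\deg\chi=2(n-m)$. This is positive as soon as one
vertex is not a producer.
\end{remark}

%----------------------------------------------------------------------
\section{Examples}\label{sec:examples}
%----------------------------------------------------------------------
We consider a loop of two vertices with unit mass flow and unit heat loss
coefficients. Unless stated otherwise, the first vertex is a producer and
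the second a consumer:
\[
  A=\begin{bmatrix}-2&1\\1&-2\end{bmatrix},\;
  B=\begin{bmatrix}1\\0\end{bmatrix},\;
  E=\begin{bmatrix}0\\1\end{bmatrix},\;
  \mc{U}=[0,4].
\]
The entries of $e^{A\tau}$ are positive for $\tau>0$, and
$e^{A\tau}\one=e^{-\tau}\one$.

Given smooth bounded $\bar u$ and $d$, let $\bar x$ solve \eqref{eq:sys}
from any initial value. We take $Q\succeq0$, $S=0$, $p=0$, and
$r=-Q\bar x$. Then Assumption~\ref{ass:data} holds, $\bar z$ is a singular
arc with zero costate, and $\ell_{\bar z}=\frac12y^\top Qy\ge0$, where
again $(y,v)=z-\bar z$.

In each example, the optimal pair is unique, does not depend on $T$, and
satisfies $\|(y,v)\|\le ce^{-\tau}$ with $c$ independent of $x_0$. This
gives both parts of Assumption~\ref{ass:diss}, with
\begin{equation}\label{eq:storage}
  \alpha(\theta)=\theta^2,\qquad\mc{S}(\tau,x)=\tfrac12c^2e^{-2\tau}.
\end{equation}

\begin{example}[Regularity does not give exactness]\label{ex:counter}
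Let $Q=\diag(1,0)$, $\bar u=2+\sin\tau$, $d=-1$, and
$\mc{X}_0=\{\bar x(0)+(0,a):|a|\le1\}$. By \eqref{eq:chi},
$\chi(s)=s^2-4$, so the pencil is regular. Assumption~\ref{ass:margin}
holds with $\rho=1$. The OCP is to minimize $\frac12\int_0^Ty_1^2\,\dd\tau$
subject to
\[
  \dot y_1=-2y_1+y_2+v,\qquad\dot y_2=y_1-2y_2 .
\]
The cost is zero if and only if $y_1\equiv0$, that is, if and only if
\[
  y(\tau)=(0,ae^{-2\tau}),\qquad v(\tau)=-ae^{-2\tau}.
\]
This pair is admissible, so it is the unique optimum for every $T$. Thus
Assumptions~\ref{ass:data}--\ref{ass:margin} hold. Yet for $a\ne0$,
\[
  \mu\{\tau\in[0,T]:z_T^\star(\tau)\ne\bar z(\tau)\}=T\quad
  \text{for all }T>0,
\]
which contradicts \cite[Thm.~2]{Rose}. Optimal states for different values
of $a$ never meet, so no other trajectory is an exact turnpike either.

The same computation applies to $\bar u=2e^{-\tau}$ and $d=-e^{-\tau}$.
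Assumptions~\ref{ass:data}--\ref{ass:diss} then hold with $\bar z$ and
$z_\infty$ in $W^{1,1}\times L^1$ on the whole half-line, which covers the
literal reading of \cite{Rose}.

The failure is also not caused by $\mc{X}_0$ being a segment. Return to
$\bar u=2+\sin\tau$ and take $\mc{X}_0=\bar x(0)+[-\frac12,\frac12]^2$. If
$y_1(0)>0$, apply $u=0$ until $y_1=0$, and $v=-y_2$ afterwards. We have
$|y_2|\le\frac12$ throughout and $\dot y_1\le-\frac12$ in the first phase,
which therefore ends by time $1$. By positivity of $e^{A\tau}$, this input
minimizes $|y_1(\tau)|$ for every $\tau$. Since $y_1$ determines $y_2$ and
$v$, it is the unique optimum. The case $y_1(0)<0$ is symmetric, with
$u=4$. So Assumptions~\ref{ass:data}--\ref{ass:margin} hold on this larger
set too, and exactness still fails.
\end{example}

\begin{example}[Assumption~\ref{ass:margin} cannot be omitted]
\label{ex:margin}
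Let $Q=\diag(0,1)$, so that $\chi=-1$ is constant. Take
$\bar u=e^{-2\tau}\in\intr\mc{U}$, $d=-e^{-\tau}$, and
$\mc{X}_0=\{\bar x(0)+a\one:1\le a\le2\}$. The input $u=0$ gives
\[
  y(\tau)=ae^{-\tau}\one-\int_0^\tau e^{A(\tau-t)}Be^{-2t}\,\dd t .
\]
Since $0\le e^{At}B\le e^{-t}\one$ entrywise, we get
$e^{-2\tau}\one\le y(\tau)\le2e^{-\tau}\one$. Any other admissible input
increases $y_2$, strictly so on a set of positive measure. Hence $u=0$ is
the unique optimal input, and
Assumptions~\ref{ass:data}--\ref{ass:diss} hold. Again, optimal states for
different values of $a$ never meet, so there is no exact turnpike.
\end{example}

\begin{example}[An exact turnpike]\label{ex:exact}
Let both vertices be producers, with $B=Q=I$ and $\mc{U}=[0,4]^2$, so that
$\chi=1$. Take $\bar u=(2+\sin\tau)\one$ and
$\mc{X}_0=\{\bar x(0)+a\one:0\le a\le1\}$. By strict convexity the optimum
is unique, hence symmetric in the two vertices, and the dynamics reduce to
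$\dot y_1=-y_1+v_1$. It is optimal to apply $u=0$ until $y=0$, which
happens by time $1$, and $u=\bar u$ afterwards. So all hypotheses of
Theorem~\ref{thm:main}(b) hold, and $\bar z$ is exact with $\nu=1$.

The admissible pair $\bar z+(e^{-\tau}\one,0)$ satisfies
Assumptions~\ref{ass:diss} and~\ref{ass:margin} as well. Indeed, the supply
rate decreases by $e^{-2\tau}$, which a larger $c$ in \eqref{eq:storage}
absorbs. This pair is not a singular arc, and no optimal pair meets it
after time $1$.
\end{example}

%----------------------------------------------------------------------
\section{Conclusions and Outlook}
%----------------------------------------------------------------------
Strict dissipativity, exponential reachability, and a regular pencil do not
make the turnpike of a DHN exact. With a uniform distance to the input
bounds, they give exactness modulo a subspace of dimension
$\deg\det(sD-M)$. The proof takes one integral estimate and one
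differentiation. When the degree is zero, the singular arc is an exact
turnpike, and in the setting of Corollary~\ref{cor:iff} this is the only
case in which it is. Since natural weights lead to a positive degree,
convergence rates within $\mc{W}^*$ would be a useful next step for
predictive control.

%----------------------------------------------------------------------
\section*{Appendix}
%----------------------------------------------------------------------
\begin{lemma}[Stability, bounds, and existence]\label{lem:basic}
We have $A+A^\top\prec0$, so $A$ is Hurwitz. Under
Assumption~\ref{ass:data}, all admissible pairs starting in
$\mc{X}_0\cup\{\bar x(0)\}$ remain in one ball, on which
$\ell(\tau,\cdot)$ has a Lipschitz constant $L$ independent of $\tau$.
Moreover, $\OCP$ has a solution.
\end{lemma}
\begin{proof}
The off-diagonal entries of $A_L$ are nonpositive, and by mass balance its
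row and column sums vanish. Hence $A+A^\top$ is strictly diagonally
dominant with negative diagonal, and so negative definite. Variation of
constants bounds the states, since $\mc{X}_0$, $\mc{U}$, and $d$ are
bounded. The gradient of $\ell(\tau,\cdot)$ is bounded on the resulting
ball because $r$ and $p$ are bounded. Finally, a minimizing sequence of
inputs has a subsequence that converges weakly in $L^2(0,T)$ to a
$\mc{U}$-valued input. The states converge pointwise and boundedly, hence
strongly in $L^2(0,T)$. As $\ell$ is affine in $u$, the costs converge.
\end{proof}

The next result is the Kalman--Yakubovich--Popov lemma \cite[Thm.~1]{Rantzer}
for zero input weight. It is used only in Proposition~\ref{prop:converse}.

\begin{lemma}\label{lem:kyp}
Let $(A,B)$ be controllable, let $A$ have no eigenvalue on the imaginary
axis, and let $\Phi(\ii\omega)\succeq0$ for all $\omega\in\R$. Then there
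is a real $P=P^\top$ with
\[
  \begin{bmatrix}Q+A^\top P+PA&S^\top+PB\\S+B^\top P&0\end{bmatrix}\succeq0 .
\]
In particular, the off-diagonal blocks vanish.
\end{lemma}

\end{document}
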